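\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}\mathrm{ar}}
\newcommand{\B}{\mathcal{B}}

\title{The Law of the Stochastic Cox-Ingersoll-Ross Sampler\\ by Parameter Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Cox-Ingersoll-Ross (SCIR) algorithm is a minibatch sampler for gamma and Dirichlet posteriors that needs no time discretization. Its analysis rests on a product formula for the moment generating function of its iterates. Existing derivations of this formula either compose fractional linear maps or start from a general formula for diffusions with time-varying coefficients. We show that neither is needed. Changing the parameter of an exact Cox-Ingersoll-Ross process multiplies its moment generating function by a constant that does not depend on the starting point. Using this fact twice, with the Markov property in between, produces each factor of the product in one line. The proof covers the whole interval on which the moment generating function is finite, and the mean and variance of the sampler follow quickly.
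\end{abstract}

\section{Introduction}

Stochastic gradient Markov chain Monte Carlo reduces the cost of Bayesian computation by looking at only a minibatch of the data in each iteration \citep{Welling2011}. \citet{Patterson2013} adapted it to parameters on the probability simplex. Their sampler discretizes a diffusion, and the resulting error matters most when some coordinates are close to zero.

\citet{Baker2018} removed this error with the stochastic Cox-Ingersoll-Ross (SCIR) algorithm. It makes exact transitions of a Cox-Ingersoll-Ross (CIR) process whose parameter is re-estimated at every step. Their main result, Theorem 4.1, writes the moment generating function (MGF) of the sampler as that of the exact process times one factor for each minibatch. Their Corollary 4.2 deduces the variance and asymptotic unbiasedness. The proof follows the argument of the MGF back through the iterations, and needs two inductive lemmas to simplify the nested expressions that arise.

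We give a proof in which the argument of the MGF never changes. We change the \emph{parameter} instead, so that consecutive steps merge into one. The only ingredients are the transition law and the Markov property of the exact CIR process, both of which the original proof also uses. The formula itself is not new, and our contribution is the shorter route to it. Proofs are given in the Appendix.

\section{The CIR Process and the SCIR Sampler}

\subsection{The Exact Process}

Write $\chi^2(\nu,\mu)$ for the non-central chi-squared law with $\nu>0$ degrees of freedom and non-centrality $\mu\ge0$. It has mean $\nu+\mu$, variance $2\nu+4\mu$, and MGF $(1-2v)^{-\nu/2}\exp[\mu v/(1-2v)]$ for $v<1/2$ \citep[Chapter 29]{Johnson1995}.

The CIR process with parameter $b>0$ \citep{Cox1985} is the Markov process on $[0,\infty)$ which, started from $x$ and run for time $t>0$, is distributed as
\begin{equation}
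    \frac{1-e^{-t}}{2}\,W, \qquad W\sim\chi^2\left(2b,\ \frac{2xe^{-t}}{1-e^{-t}}\right).
    \label{eq:tran}
\end{equation}
Its stationary law is $\text{Gamma}(b,1)$. For measurable $g\ge0$, let $P^b_tg(x)$ be the expectation of $g$ under \eqref{eq:tran}, and let $P^b_0g=g$. The Markov property reads
\begin{equation}
    P^b_h P^b_t = P^b_{t+h}.
    \label{eq:markov}
\end{equation}
A reader who prefers to take only \eqref{eq:tran} as given will find a short proof of \eqref{eq:markov} in Appendix \ref{sec:markov}.

For real $s$, put
\[
    f(x)=e^{sx}, \qquad D_t = 1-s(1-e^{-t}).
\]
Whenever $D_t>0$, the chi-squared MGF gives
\begin{equation}
    P^b_t f(x) = D_t^{-b}\exp\left[\frac{xse^{-t}}{D_t}\right],
    \label{eq:mgf}
\end{equation}
and this also holds at $t=0$.

\subsection{Using Minibatches}
\label{sec:scir}

The target is $\text{Gamma}(a,1)$ with $a=\alpha+\sum_{i=1}^N z_i$, where $\alpha>0$ and $z_i\ge0$. Normalizing independent variables of this kind gives a Dirichlet vector. At each iteration SCIR draws a fresh uniform minibatch $S$ of size $n$ and forms the unbiased estimate $\hat a=\alpha+(N/n)\sum_{i\in S}z_i$. It then moves according to \eqref{eq:tran} with $b=\hat a$ and $t=h$, where $h>0$ is the stepsize.

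Let $\hat\theta_M$ be the state after $M\ge1$ iterations from a fixed $\theta_0\ge0$, and let $\B$ denote the minibatches used. We number the estimates \emph{from the most recent}, so that $\hat a_1$ drives the last step and $\hat a_M$ the first. The MGF given the minibatches is then
\begin{equation}
    M_{\hat\theta_M}(s) := \E\left[e^{s\hat\theta_M}\mid\B\right] = P_h^{\hat a_M}\cdots P_h^{\hat a_1}f(\theta_0).
    \label{eq:chain}
\end{equation}
The conditioning and the numbering are both implicit in the statement of \citet{Baker2018}, as Appendix \ref{sec:conventions} explains.

\subsection{Existing Derivations}

\citet{Baker2018} evaluate \eqref{eq:chain} by substituting \eqref{eq:mgf} into itself. Each step replaces $s$ by $r(s)=se^{-h}/[1-s(1-e^{-h})]$. One induction finds the iterates of $r$, and a second finds the product of the accumulated prefactors. \citet{Barile2024} use the same recursion for a control variate version of the sampler.

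For $s\le0$, the formula can also be extracted from older results on time-varying coefficients. \citet[Theorem 1.2]{Hopfner2009} gives the Laplace transform of an inhomogeneous CIR process, and his Lemma 3.2 carries out the corresponding composition of fractional linear maps. \citet[Corollary 1.2 and Remark 3.8]{Faraud2012} obtain the analogous product for squared Bessel processes with piecewise constant dimension, which differ from CIR processes by a deterministic change of time and scale.

The argument of Faraud and Goutte is the closest to ours, because it also reduces to a constant parameter. It starts from a formula of Carmona, based on a Sturm-Liouville equation, which represents the log-Laplace transform as an integral against the dimension. The integrand is found by testing on step functions and differentiating, and integrating it gives the product. We need no such representation.

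\section{Switching the Parameter}

The exponential in \eqref{eq:mgf} does not involve $b$. So for any $a,b>0$, and any $t\ge0$ with $D_t>0$,
\begin{equation}
    P^a_t f = D_t^{\,b-a}\,P^b_t f.
    \label{eq:switch}
\end{equation}
This is the familiar additivity of chi-squared degrees of freedom, whose version for processes is due to \citet{Shiga1973}.

The multiplier in \eqref{eq:switch} is a constant, so it passes through any expectation over the starting point. Suppose a step with parameter $b$ is followed by a run with parameter $a$. At the cost of one constant we can switch the run to $b$, and it then merges with the step before it. At the cost of a second constant we can switch the merged run back to $a$. The exact run is now one step longer, and $M$ repetitions turn SCIR into the exact process. Comparing two processes by replacing one step at a time is a classical device, going back to \citet{Lindeberg1922}. Here \eqref{eq:switch} gives the cost of each replacement exactly.

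\section{Theoretical Analysis}

Let $\theta_M$ be the exact CIR process with parameter $a$, started from $\theta_0$ and observed at time $Mh$. The statements below involve only the separate laws of the two processes, so they hold however their noise is coupled.

\begin{thm}[{\citealp[Theorem 4.1]{Baker2018}}]
    \label{thm:MGF}
    For every $s<1/(1-e^{-Mh})$ and all positive values of $\hat a_1,\dots,\hat a_M$,
    \begin{equation}
        M_{\hat\theta_M}(s) = M_{\theta_M}(s)\prod_{m=1}^M\left[\frac{1-s(1-e^{-mh})}{1-s(1-e^{-(m-1)h})}\right]^{-(\hat a_m-a)},
        \label{eq:main}
    \end{equation}
    and the MGF of the exact process is
    \[
        M_{\theta_M}(s) = \left[1-s(1-e^{-Mh})\right]^{-a}\exp\left[\theta_0\frac{se^{-Mh}}{1-s(1-e^{-Mh})}\right].
    \]
\end{thm}

The two constants of the previous section are the denominator and numerator of each factor. The restriction on $s$ loses nothing, since both MGFs are infinite for all other real $s$ (Appendix \ref{sec:conventions}).

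The logarithm of the product is linear in the errors $\hat a_m-a$. Every conditional cumulant of $\hat\theta_M$ is therefore an unbiased estimate of the corresponding cumulant of $\theta_M$. The first two give the following.

\begin{cor}[{\citealp[Corollary 4.2]{Baker2018}}]
    \label{cor:var}
    For the sampler of Section \ref{sec:scir},
    \begin{align*}
        \E[\hat\theta_M] &= \E[\theta_M] = \theta_0e^{-Mh}+a(1-e^{-Mh}),\\
        \V[\hat\theta_M] &= \V[\theta_M]+(1-e^{-2Mh})\frac{1-e^{-h}}{1+e^{-h}}\V[\hat a],
    \end{align*}
    with $\V[\theta_M]=2\theta_0(e^{-Mh}-e^{-2Mh})+a(1-e^{-Mh})^2$. In particular, $\frac1M\sum_{m=1}^M\E[\hat\theta_m]\to a$ as $M\to\infty$, for every $h>0$.
\end{cor}

\section{Discussion}

We have reduced the MGF formula for SCIR to the single identity \eqref{eq:key} below. Both lemmas of the original proof disappear. No maps are composed and no differential equation is solved. The derivation of the product does not even use the form of the exponential in \eqref{eq:mgf}, only the fact that it is free of $b$.

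Nor does the argument need equal steps. Suppose the $m$th most recent step has deterministic length $h_m$, and put $t_m=h_1+\dots+h_m$ with $t_0=0$. The same proof gives Theorem \ref{thm:MGF} with each $mh$ replaced by $t_m$, which covers decreasing stepsize schemes. It does not directly cover the sampler of \citet{Barile2024}. There the minibatch also changes the scale of the process, and the multiplier in \eqref{eq:switch} would depend on the starting point.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:MGF}}

\begin{proof}
The condition on $s$ makes $D_t>0$ for $0\le t\le Mh$. For $b>0$ and $0\le t\le(M-1)h$, apply \eqref{eq:switch}, then \eqref{eq:markov}, then \eqref{eq:switch} again:
\begin{equation}
    P^b_hP^a_tf \;=\; D_t^{\,b-a}\,P^b_hP^b_tf \;=\; D_t^{\,b-a}\,P^b_{t+h}f \;=\; \left(\frac{D_t}{D_{t+h}}\right)^{b-a}P^a_{t+h}f.
    \label{eq:key}
\end{equation}
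Start from $f=P^a_0f$ and use \eqref{eq:key} with $b=\hat a_m$ and $t=(m-1)h$, for $m=1,\dots,M$ in turn. This gives
\[
    P_h^{\hat a_M}\cdots P_h^{\hat a_1}f = \left[\,\prod_{m=1}^M\left(\frac{D_{(m-1)h}}{D_{mh}}\right)^{\hat a_m-a}\right] P^a_{Mh}f.
\]
Evaluated at $\theta_0$, this is \eqref{eq:main}. The expression for $M_{\theta_M}(s)=P^a_{Mh}f(\theta_0)$ is \eqref{eq:mgf}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:var}}

\begin{proof}
The mean and variance of $\theta_M$ are those of the scaled chi-squared variable \eqref{eq:tran} with $(b,t,x)=(a,Mh,\theta_0)$. For $\hat\theta_M$ we use cumulants, as \citet{Barile2024} do. Near $s=0$, \eqref{eq:main} reads
\[
    \log M_{\hat\theta_M}(s) = \log M_{\theta_M}(s)+\sum_{m=1}^M(\hat a_m-a)\,\ell_m(s),
\]
where $\ell_m=\log(D_{(m-1)h}/D_{mh})$ is not random and $\ell_m'(0)=(1-e^{-h})e^{-(m-1)h}$. The first two derivatives at zero give
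\[
    \E[\hat\theta_M\mid\B] = \E[\theta_M]+\sum_{m=1}^M(\hat a_m-a)\ell_m'(0), \qquad
    \V[\hat\theta_M\mid\B] = \V[\theta_M]+\sum_{m=1}^M(\hat a_m-a)\ell_m''(0).
\]
Both sums have mean zero. Hence $\E[\hat\theta_M]=\E[\theta_M]\to a$, and the averages of these means have the same limit. Since the $\hat a_m$ are independent, the law of total variance gives
\[
    \V[\hat\theta_M]-\V[\theta_M] = \V[\hat a]\,(1-e^{-h})^2\sum_{m=1}^M e^{-2(m-1)h} = (1-e^{-2Mh})\frac{1-e^{-h}}{1+e^{-h}}\V[\hat a]. \qedhere
\]
\end{proof}

\section{The Markov Property from the Transition Law}
\label{sec:markov}

Equation \eqref{eq:markov} is part of what it means for the CIR process to have transition law \eqref{eq:tran}. To show that we have not moved the omitted algebra into this fact, we derive it from \eqref{eq:tran} alone, again without computing a composition. The reduction to the Gaussian case is a standard device for squared Bessel processes \citep[Chapter XI, Section 1]{Revuz1999}.

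\begin{proof}
We may assume $t,h>0$. First let $d=2b$ be an integer, and write $x=|y|^2/2$ for any suitable $y\in\R^d$. By the definition of the chi-squared law, \eqref{eq:tran} is the law of $|Y|^2/2$ with $Y\sim N(e^{-t/2}y,(1-e^{-t})I_d)$. Such a Gaussian move of length $h$, followed by one of length $t$, is a move of length $t+h$, since $e^{-t}(1-e^{-h})+(1-e^{-t})=1-e^{-(t+h)}$. So \eqref{eq:markov} holds when $2b$ is an integer.

Now fix $s\le0$. By \eqref{eq:mgf}, each $P^b_t$ sends $e^{sx}$ to $C^be^{s'x}$, for some $C>0$ and $s'\le0$ that are free of $b$. Thus $\log P^b_hP^b_tf(x)$ and $\log P^b_{t+h}f(x)$ are both affine in $b$. They agree at $b=1/2$ and $b=1$, so they agree for all $b>0$. Laplace transforms determine laws on $[0,\infty)$, which proves \eqref{eq:markov}.
\end{proof}

\section{Conventions in Theorem \ref{thm:MGF}}
\label{sec:conventions}

\subsection{Conditioning and Numbering}

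The right side of \eqref{eq:main} depends on the minibatches, so the left side must be a conditional MGF. Averaging over $\B$ gives the unconditional one.

One step from $x$ with parameter $b$ has mean $e^{-h}x+(1-e^{-h})b$. In the conditional mean of $\hat\theta_M$, the weight $1-e^{-h}$ therefore belongs to the most recent estimate. Formula \eqref{eq:main} gives that weight to $\hat a_1$, which is why we number the estimates backwards. If they are numbered in order of use, $\hat a_m$ should be replaced by $\hat a_{M+1-m}$. As the estimates are independent and identically distributed, this relabeling changes neither the law of the right side of \eqref{eq:main} nor its expectation.

\subsection{The Range of the Argument}

Let $s^*=1/(1-e^{-Mh})$. For $0\le s<s^*$, the powers of $a$ in \eqref{eq:main} cancel, leaving
\[
    M_{\hat\theta_M}(s)=\exp\left[\frac{\theta_0se^{-Mh}}{D_{Mh}}\right]\prod_{m=1}^M\left(\frac{D_{(m-1)h}}{D_{mh}}\right)^{\hat a_m}.
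\]
Every factor is at least one, and the factor with $m=M$ diverges as $s\uparrow s^*$. The MGF of a nonnegative variable is nondecreasing, so $M_{\hat\theta_M}(s)=\infty$ for $s\ge s^*$. Taking every $\hat a_m=a$ gives the same conclusion for $M_{\theta_M}$.

\end{document}
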